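\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}

\title{Classicalization of Sandwiched R\'enyi Robustness\\ via One Double Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a faithful state and an observable on $\CC^n$, and an order
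$\alpha\in[\frac12,\infty]$. Rey-Bellet's classicalization theorem says that the
largest expectation of the observable over a sandwiched R\'enyi ball equals, at
every radius, the corresponding classical value for one explicit probability
measure on the spectral interval. Its proof relies on Stahl's theorem (the
Bessis--Moussa--Villani conjecture), on Hein\"avaara's tracial joint spectral
measure, and on a Stieltjes representation derived from that measure. We give a
short, self-contained proof that uses none of these results. The main step is a
real-variable proof of a pinching identity of Dinh, Le and Vuong: we integrate
the logarithm of a ratio of two determinants in both orders. One formula then
gives the measure for all these $\alpha$, with its atoms and its density, whether
or not the spectrum of the observable is simple. Stahl's theorem is proved along
the way.
\end{abstract}

\section{Introduction}

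Why should a worst case over density matrices be a worst case over probability
laws on an interval? Let $\sigma>0$ be a state on $\CC^n$, let $L$ be a Hermitian
matrix, and let $H_\alpha$ be the sandwiched R\'enyi divergence \cite{MDSFT,WWY}
of order $\alpha\in[\frac12,\infty]$, in its Hellinger normalization. Quantum
distributionally robust optimization (DRO) asks for
\[
V_\alpha(q)=\sup\{\tr(L\rho):\ \rho\ge0,\ \tr\rho=1,\ H_\alpha(\rho\|\sigma)\le q\}.
\]
Rey-Bellet \cite[Thm.~4.1]{RB} found a probability measure $\omega_\alpha$ on the
spectral interval of $L$ whose classical DRO value is $V_\alpha(q)$ for every
$q\ge0$, and he determined its atoms and its density.

Convex duality reduces this \emph{classicalization theorem} to writing a trace
function as a transform of a positive measure. That is the hard part. At
$\alpha=1$ it is the conjecture of Bessis, Moussa and Villani \cite{BMV}. In
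\cite{RB} the measure is imported from three places: Stahl's theorem \cite{Stahl}
at $\alpha=1$, Hein\"avaara's tracial joint spectral measure \cite{Hei} for
$\alpha>1$, and the companion note \cite{RBnote} for $\alpha<1$.

We prove the whole theorem from textbook facts. The proof passes through the
\emph{pinching identity}
\begin{equation}\label{eq:intro}
\frac1{2\pi}\int_\R\sum_{j=1}^n
\bigl|\im\lambda_j\bigl(K(L-\ell)^{-1}\bigr)\bigr|\,d\ell
=\tr K_+-\tr K^\circ_+
\end{equation}
of Dinh, Le and Vuong \cite[eq.~(16)]{DLV}, in which $K$ is Hermitian and
$K^\circ$ is its block-diagonal part along the eigenspaces of $L$. Our main
observation is that \eqref{eq:intro} follows from Fubini's theorem. The polynomial
$\det(L+uK-z)$ can be factored in either variable. Its roots in $u$ produce the
imaginary parts in \eqref{eq:intro}. For real $u$ its roots in $z$ are real, so
averaging its log-modulus against a Poisson kernel evaluates it at $z=iR$.
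Dividing by $\det(L+uK^\circ-z)$ makes the double integral absolutely convergent,
and $R\to\infty$ gives \eqref{eq:intro} (Proposition~\ref{prop:pinch}).

The measure can then be written down and checked. Put $\sigma=f(C)$, where
$f(x)=e^x$ if $\alpha=1$ and $f(x)=x^{-\alpha/(\alpha-1)}$ otherwise. The atoms
of $\omega_\alpha$ come from $f(C^\circ)$. Its density is the integrand of
\eqref{eq:intro} for $K=C-x$, integrated against $f''(x)\,dx$. It is positive
because $f$ is convex.

\medskip\noindent\textbf{Related work.}
Stahl's proof, and Eremenko's simplification of it \cite{Ere}, take place on the
Riemann surface of the eigenvalues of a pencil. Hein\"avaara \cite{Hei} computes
a distributional Fourier transform in the plane, and extracts its singular part
by cutoffs and eigenvalue asymptotics. The idea of obtaining imaginary parts of
eigenvalues from the integral of a log-determinant is his
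\cite[Lemma~3.4]{Hei}, and so is the density at $\alpha=1$ \cite{HeiThesis}.

The closest work is that of Dinh, Le and Vuong \cite{DLV}, which gives the
shortest earlier route to Stahl's theorem known to us. The comparison with the
pinched matrix, the identity \eqref{eq:intro} and the shear that turns it into
\eqref{eq:lines} below are theirs. To prove \eqref{eq:intro} they show by Riesz
projections that the sum of the eigenvalues of $K(z-L)^{-1}$ in the lower
half-plane is holomorphic. They then apply the Herglotz representation and
Stieltjes inversion, compute the atoms, and exclude a singular continuous part by
algebraicity \cite[Lemma~3.2]{DLV}. P\u{a}unescu, R\u{a}dulescu and Thom
\cite{PRT} carry the Herglotz construction over to finite von Neumann algebras.
One exchange of integrals replaces all of those steps here.

For $\alpha\ne1$ we also count eigenvalues with Sylvester's law of inertia, a
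device used in \cite[\S4]{PRT} and by Yoeli and Gour \cite{YG}. For $\alpha<1$,
the atoms at repeated eigenvalues and the use of strict convexity to detect
commutation appear in \cite[Thm.~1.1, Lemma~4.2]{RBnote}. What is new in this paper
is the proof of \eqref{eq:intro} and the direct passage from it to
$\omega_\alpha$ at every order.

\medskip
Section~\ref{sec:dual} reduces the theorem to a transform identity.
Section~\ref{sec:measures} states the theorem, proves \eqref{eq:intro} and
verifies the transform identity. Section~\ref{sec:discussion} comments on the
method, and Appendix~\ref{sec:app} evaluates two classical integrals.

\section*{Notation}

Throughout, $\sigma>0$ is a density matrix on $\CC^n$ and $L=L^*$ has eigenvalues
$l_1\le\dots\le l_n$. We put $J=[l_1,l_n]$ and $\mu=\tr(L\sigma)$. Scalars stand
for multiples of the identity. A Hermitian matrix $X$ has positive part $X_+$ and
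$n_+(X)$ positive eigenvalues. Its \emph{pinching} is
$X^\circ=\sum_\lambda\Pi_\lambda X\Pi_\lambda$, where the $\Pi_\lambda$ are the
spectral projections of $L$. The Born measure is
$\nu_L=\sum_\lambda\tr(\sigma\Pi_\lambda)\,\delta_\lambda$.

\medskip\noindent\textbf{Divergences.}
For $\alpha\in[\frac12,\infty)\setminus\{1\}$ and $q\ge0$ let
\[
r=\frac{\alpha}{\alpha-1},\qquad \beta=\frac1{2r},\qquad
\eps=\operatorname{sign}r,\qquad \kappa=\bigl(1+(\alpha-1)q\bigr)_+^{1/\alpha}.
\]
At $\alpha=\infty$ let $r=\eps=1$, $\beta=\frac12$ and $\kappa=1+q$. Thus $r\ge1$
for $\alpha>1$ and $r\le-1$ for $\alpha<1$; in \cite{RB}, $r$ is called
$\alpha'$. With $X=\sigma^{-\beta}\rho\,\sigma^{-\beta}$,
\[
H_\alpha(\rho\|\sigma)=\frac{\tr X^\alpha-1}{\alpha-1},\qquad
H_\infty(\rho\|\sigma)=\|X\|_\infty-1,\qquad
H_1(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma).
\]
For measures $\rho,\nu$ on $J$, the classical divergence
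$H^\cl_\alpha(\rho\|\nu)$ is given by the first two formulas with
$X=d\rho_{\mathrm{ac}}/d\nu$ and $\int\cdot\,d\nu$ in place of the trace, and by
$\int X\log X\,d\nu$ at $\alpha=1$. For $\alpha\ge1$ it is $+\infty$ unless
$\rho\ll\nu$. The classical value $V^\cl_\alpha(q;\nu)$ is the supremum of
$\int\ell\,d\rho$ over probability measures $\rho$ on $J$ with
$H^\cl_\alpha(\rho\|\nu)\le q$.

\medskip\noindent\textbf{Imaginary parts.}
For a complex matrix $X$ with eigenvalues $\lambda_j(X)$, listed with algebraic
multiplicity, set
\[
\cI(X)=\frac1{2\pi}\sum_{j=1}^n|\im\lambda_j(X)|.
\]
This function is continuous and invariant under similarity, and
$\cI(sX+t)=|s|\,\cI(X)$ for real $s,t$.

\medskip\noindent\textbf{Textbook facts} \cite{Bhatia,Carlen}.
The ordered eigenvalues of Hermitian $X,Y$ differ by at most $\|X-Y\|$ (Weyl).
For invertible $M$, $n_+(M^*XM)=n_+(X)$ (Sylvester). If $\varphi$ is increasing,
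so is $X\mapsto\tr\varphi(X)$. If $\varphi$ is convex, so is
$X\mapsto\tr\varphi(X)$, and $\sum_i\varphi(X_{ii})\le\tr\varphi(X)$ in every
orthonormal basis. The relative entropy of two states is nonnegative.

\section{DRO duality}\label{sec:dual}

The formulas in this section are known. The quantum ones are in \cite[\S3]{RB};
for the classical ones see \cite{DN,RU} and \cite[Lemma~4.1]{RB}. We derive both
kinds at once.

\subsection{The transforms}

For $\alpha\ne1$, let $c$ range over $D=\R$ if $\alpha>1$ and over
$D=(l_n,\infty)$ if $\alpha<1$. Define
\[
Y_c=\eps\,\sigma^\beta(L-c)\sigma^\beta,\qquad T(c)=\tr\,(Y_c)_+^{\,r},\qquad
Z(t)=\tr e^{\log\sigma+tL}.
\]
When $r<0$ the matrix $Y_c$ is positive definite, so $T(c)$ is finite. A positive
measure $\nu$ on $J$ satisfies the \textbf{transform identity} of order $\alpha$
if
\begin{equation}\label{eq:transform}
\begin{aligned}
T(c)&=\int\bigl(\eps(\ell-c)\bigr)_+^{\,r}\,d\nu(\ell)
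 &&\text{for all }c\in D &&(\alpha\ne1),\\
Z(t)&=\int e^{t\ell}\,d\nu(\ell) &&\text{for all }t\in\R &&(\alpha=1).
\end{aligned}
\end{equation}
These are the stop-loss ($\alpha>1$), Stieltjes ($\alpha<1$) and Laplace
identities of \cite{RB}.

\begin{lemma}[Normalization and uniqueness]\label{lem:unique}
For each $\alpha\in[\frac12,\infty]$, at most one positive measure on $J$
satisfies \eqref{eq:transform}. Such a measure has mass one and mean $\mu$.
\end{lemma}

\begin{proof}
The measure is finite, since for suitable $c$ or $t$ the integrand has a positive
minimum on $J$. For $\alpha=1$, its mass and mean are $Z(0)=1$ and $Z'(0)=\mu$.
For $\alpha\ne1$ take $c=-1/u$ with $\eps u>0$ small, so that
$\eps(L-c)=(1+uL)/|u|$. As $2\beta r=1$,
\begin{equation}\label{eq:expand}
\int(1+u\ell)^r\,d\nu=|u|^r\,T(-1/u)
=\tr\bigl(\sigma^{2\beta}+u\,\sigma^\beta L\sigma^\beta\bigr)^r
=1+r\mu u+O(u^2),
\end{equation}
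which gives the mass and the mean.

A finite measure on $J$ is determined by its moments. For $\alpha<1$ they are
read off the Taylor series in \eqref{eq:expand}, since $\binom rk\neq0$ for
$r<0$. For $\alpha=1$ they are determined by the Laplace transform on $t>0$. For
$\alpha>1$ that transform is recovered from $T$, because
$\int_\R e^{tc}(\ell-c)_+^r\,dc=\Gamma(r+1)\,t^{-r-1}e^{t\ell}$ for $t>0$.
\end{proof}

\subsection{The DRO value}

\begin{proposition}[Common dual]\label{prop:dual}
Let $\alpha\in[\frac12,\infty]$ and let the positive measure $\nu$ on $J$ satisfy
\eqref{eq:transform}. Then for every $q\ge0$,
\begin{equation}\label{eq:dual}
V_\alpha(q)=V^\cl_\alpha(q;\nu)=
\begin{cases}
\displaystyle\inf_{c\in D}\bigl\{c+\eps\kappa\,T(c)^{1/r}\bigr\},&\alpha\ne1,\\[2mm]
\displaystyle\inf_{t>0}\ \bigl(q+\log Z(t)\bigr)/t,&\alpha=1.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
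In the quantum model $\rho$ is a positive semidefinite matrix, its mass is its
trace, the reference is $\sigma$, and $\langle\rho,L-c\rangle=\tr\rho(L-c)$. In
the classical model $\rho$ is a finite positive measure on $J$, the reference is
$\nu$, and $\langle\rho,L-c\rangle=\int(\ell-c)\,d\rho$. Let $V$ be the value in
either model.

\emph{Step 1 (a multiplier for the mass, $\alpha\ne1$).}
Let $\cK$ be the convex set of all $\rho$, of any mass, whose divergence from the
reference is at most $q$. The constraint reads $\|X\|_\alpha\le\kappa$ for
$\alpha>1$ (with $\rho\ll\nu$ in the classical model), and
$\|X\|_\alpha\ge\kappa$ for $\alpha<1$. Put
$S(c)=\sup_{\rho\in\cK}\langle\rho,L-c\rangle$. Then
\begin{equation}\label{eq:weak}
V(q)\le c+S(c)\qquad\text{for all }c\in\R.
\end{equation}
If $q>0$, then $\cK$ contains $m$ times the reference for all $m$ near $1$. The
concave function
$\phi(m)=\sup\{\langle\rho,L\rangle:\rho\in\cK\text{ of mass }m\}$ is thus finite
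near $1$ and has a supergradient $c$ there. For this $c$ we have
$S(c)=\sup_m\{\phi(m)-cm\}=V(q)-c$, so \eqref{eq:weak} is an equality.

\emph{Step 2 (H\"older's inequality).}
We claim that $S(c)=\eps\kappa\,T(c)^{1/r}$ for $c\in D$. In the classical model
put $y=\eps(\ell-c)$. A singular part of $\rho$ is either forbidden or lowers the
objective, so we maximize $\eps\int yX\,d\nu$. H\"older's inequality for
$\alpha>1$, and its reverse form for $\alpha<1$, bound this by
$\eps\kappa(\int y_+^r\,d\nu)^{1/r}$. The bound is attained at a multiple of
$y^{r-1}\mathbf 1_{\{y>0\}}$, and \eqref{eq:transform} gives the claim.

In the quantum model we maximize $\eps\tr(Y_cX)$. Replacing $X$ by its diagonal
in an eigenbasis of $Y_c$ keeps the objective and preserves feasibility. The
classical calculation, for counting measure on $n$ points, then gives the claim.

For $\alpha<1$ we must also consider $c\le l_n$. If $c<l_n$ then $S(c)=+\infty$,
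since we may add to $\rho\in\cK$ any positive multiple of $\Pi_{l_n}$,
respectively of $\delta_{l_n}$. Exchanging two suprema gives
$S(l_n)=\lim_{c\downarrow l_n}S(c)$. Hence $c+S(c)$ has the same infimum over $D$
as over $\R$. This proves \eqref{eq:dual} for $\alpha\neq1$ and $q>0$.

\emph{Step 3 ($\alpha=1$).}
For $\rho$ of mass one and divergence $H$, the quantity
$H-t\langle\rho,L\rangle+\log Z(t)$ is the relative entropy of $\rho$ with respect
to $e^{\log\sigma+tL}/Z(t)$, respectively $e^{t\ell}\nu/Z(t)$. Its minimum is
therefore zero. It follows that $G(s)=\sup_{q\ge0}\{V(q)-sq\}$ equals
$s\log Z(1/s)$ for $s>0$; also $G(0)=\lim_{s\downarrow0}G(s)$. By definition
$V(q)\le sq+G(s)$. As $V$ is finite, concave and nondecreasing, it has a
supergradient $s\ge0$ at each $q>0$, for which equality holds. Put $t=1/s$ in the
infimum over $s>0$.

\emph{Step 4 ($q=0$).}
The reference is feasible, so $V(0)\ge\mu$. We have shown that $V(0)$ is at most
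the infimum in \eqref{eq:dual}. That infimum is at most $\mu$: for $\alpha=1$ let
$t\downarrow0$, and for $\alpha\ne1$ note that $\kappa=1$ and that
\eqref{eq:expand} gives $c+\eps T(c)^{1/r}=\mu+O(u)$ at $c=-1/u$.
\end{proof}

\begin{remark}[Attainment]
Let $q>0$. By Step~1 the infimum over $D$ is attained when $\alpha>1$. When
$\alpha<1$ it is attained provided $V_\alpha(q)<l_n$. Indeed $T(c)\to\infty$ as
$c\downarrow l_n$, so $S(l_n)=0$ and the multiplier cannot be $l_n$.
\end{remark}

\section{The spectral measures}\label{sec:measures}

\subsection{The classicalization theorem}

Fix $\alpha\in[\frac12,\infty]$ and write $\sigma=f(C)$, where
\[
C=\sigma^{-2\beta},\quad f(x)=x^{-r}\quad(\alpha\ne1);\qquad\qquad
C=\log\sigma,\quad f(x)=e^x\quad(\alpha=1).
\]
Let $E=[\lambda_{\min}(C),\lambda_{\max}(C)]$. Then $f''>0$ on $E$, except at
$\alpha=\frac12$, where $f(x)=x$. Choose an orthonormal eigenbasis common to the
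commuting matrices $L$ and $C^\circ$:
\[
L|i\rangle=l_i|i\rangle,\qquad C^\circ|i\rangle=N_i|i\rangle,\qquad
N_i=\langle i|C|i\rangle\in E.
\]
If $L$ has simple spectrum, any orthonormal eigenbasis of $L$ will do. For real
$x$ and $\ell$ put
\[
h(x,\ell)=\cI\bigl((C-x)(L-\ell)^{-1}\bigr)\ge0,
\]
with $h=0$ for $\ell\in\spec L$. The product of a Hermitian matrix and a definite
one is similar to a Hermitian matrix, so $h$ vanishes outside $E\times J$. Define
a positive measure on $J$ by
\begin{equation}\label{eq:omega}
\boxed{\ \omega_\alpha=\sum_{i=1}^nf(N_i)\,\delta_{l_i}+w(\ell)\,d\ell,
\qquad w(\ell)=\int_Ef''(x)\,h(x,\ell)\,dx.\ }
\end{equation}

\begin{theorem}[Classicalization \cite{RB}]\label{thm:main}
Let $\sigma>0$ be a state and $L$ a Hermitian matrix on $\CC^n$, and let
$\alpha\in[\frac12,\infty]$.
\begin{enumerate}
\item[(i)] The measure $\omega_\alpha$ has mass one and mean $\tr(L\sigma)$, it is
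the only positive measure on $J$ that satisfies \eqref{eq:transform}, and
\[
V_\alpha(q)=V^\cl_\alpha(q;\omega_\alpha)\qquad\text{for all }q\ge0.
\]
\item[(ii)] Its atom at an eigenvalue $\lambda$ of $L$ has mass
$\sum_{i:\,l_i=\lambda}f(N_i)$. At a simple eigenvalue $l_i$ this is
$\langle i|\sigma^{-2\beta}|i\rangle^{-r}$ for $\alpha\ne1$ and
$e^{\langle i|\log\sigma|i\rangle}$ for $\alpha=1$. The rest of $\omega_\alpha$ is
absolutely continuous, and its density $w$ is the integral of Hein\"avaara's
density given in Proposition~\ref{prop:density}. This part vanishes exactly when
$[L,\sigma]=0$ or $\alpha=\frac12$, and in both cases $\omega_\alpha=\nu_L$.
\end{enumerate}
\end{theorem}

\subsection{Tool: the pinching identity}

We need two classical integrals, evaluated in Appendix~\ref{sec:app}. For
$\zeta\in\CC$, $\lambda\in\R$ and $R>0$,
\begin{gather}
\int_0^\infty\log|1-u^2\zeta^2|\,\frac{du}{u^2}=\pi\,|\im\zeta|,\label{eq:int1}\\
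\int_\R\log|\lambda-\ell|\;k_R(\ell)\,d\ell=\log|\lambda-iR|,
\qquad k_R(\ell)=\frac{R}{\pi(R^2+\ell^2)}.\label{eq:int2}
\end{gather}

\begin{proposition}[Pinching identity \cite{DLV}]\label{prop:pinch}
For all Hermitian $K$ and $L$ on $\CC^n$,
\[
\int_\R\cI\bigl(K(L-\ell)^{-1}\bigr)\,d\ell=\tr K_+-\tr K^\circ_+ .
\]
\end{proposition}

\begin{proof}
For $u\in\R$ and $z\in\CC\setminus\spec L$ put
\[
U(u,z)=\log\left|\frac{\det(L+uK-z)}{\det(L+uK^\circ-z)}\right|,\qquad
g(z)=\cI\bigl(K(L-z)^{-1}\bigr)-\cI\bigl(K^\circ(L-z)^{-1}\bigr).
\]
The zeros of the determinants form a null set in each integral below.

\emph{Step 1 (factor in $u$).}
If $\zeta_j$ are the eigenvalues of $K(L-z)^{-1}$, then
$\det(L+uK-z)=\det(L-z)\prod_j(1+u\zeta_j)$, and likewise for $K^\circ$. By
\eqref{eq:int1},
\begin{equation}\label{eq:inu}
\int_0^\infty\bigl(U(u,z)+U(-u,z)\bigr)\,\frac{du}{u^2}=2\pi^2g(z).
\end{equation}

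\emph{Step 2 (factor in $z$).}
Let $\lambda_j(u)$ and $\lambda_j^\circ(u)$ be the ordered eigenvalues of the
Hermitian matrices $L+uK$ and $L+uK^\circ$. Then
$U(u,z)=\sum_j\bigl(\log|\lambda_j(u)-z|-\log|\lambda^\circ_j(u)-z|\bigr)$. By
\eqref{eq:int2},
\begin{equation}\label{eq:inz}
\int_\R U(u,\ell)\,k_R(\ell)\,d\ell=U(u,iR).
\end{equation}

\emph{Step 3 (absolute convergence).}
The matrix
$W=\sum_{\lambda\ne\lambda'}\Pi_\lambda K\Pi_{\lambda'}/(\lambda'-\lambda)$ is
skew-Hermitian and satisfies $[W,L]=K-K^\circ$. Hence
$e^{-uW}(L+uK)e^{uW}=L+uK^\circ+O(u^2)$. Apply Weyl's inequality after this
unitary conjugation if $|u|\le1$, and directly if $|u|>1$. It gives
\[
|\lambda_j(u)-\lambda_j^\circ(u)|\le\mathrm{const}\cdot\min(u^2,|u|).
\]
The function $x\mapsto\log|1+\delta/x|$ lies in $L^{3/2}(\R)$, and by scaling its
norm is $\mathrm{const}\cdot|\delta|^{2/3}$. Since $k_R\in L^3(\R)$, H\"older's
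inequality yields, for fixed $R$,
\[
\int_\R|U(u,\ell)|\,k_R(\ell)\,d\ell
\le\mathrm{const}\cdot\min\bigl(|u|^{4/3},|u|^{2/3}\bigr).
\]
The right side is integrable against $du/u^2$.

\emph{Step 4 (Fubini).}
Integrate \eqref{eq:inu} at $z=\ell$ against $k_R$. Exchange the integrals, use
\eqref{eq:inz}, and then use \eqref{eq:inu} at $z=iR$. The result is
$\int g\,k_R\,d\ell=g(iR)$. For real $\ell$ the matrix $K^\circ(L-\ell)^{-1}$ is
Hermitian and contributes nothing to $g(\ell)$. Therefore
\[
\int_\R\cI\bigl(K(L-\ell)^{-1}\bigr)\,\frac{R^2}{R^2+\ell^2}\,d\ell=\pi R\,g(iR).
\]
Let $R\to\infty$, using monotone convergence on the left. Since
$R(L-iR)^{-1}\to i$, the right side tends to
$\pi\cI(iK)-\pi\cI(iK^\circ)=\frac12(\tr|K|-\tr|K^\circ|)$. This equals
$\tr K_+-\tr K_+^\circ$ because $\tr K=\tr K^\circ$.
\end{proof}

For real $t,y$, the matrices $(tL+y-C)(L-\ell)^{-1}$ and
$(t\ell+y-C)(L-\ell)^{-1}$ differ by the real scalar $t$. As in \cite{DLV}, the
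proposition applied to $K=\pm(tL+y-C)$ therefore gives the integrals of $h$ along
lines:
\begin{equation}\label{eq:lines}
\tr\bigl(\pm(tL+y-C)\bigr)_+
=\tr\bigl(\pm(tL+y-C^\circ)\bigr)_++\int_Jh(t\ell+y,\ell)\,d\ell .
\end{equation}
Taking $t=0$ and integrating over $y\in E$ shows that $h$ is integrable on
$E\times J$.

\subsection{The transform identities}

\begin{lemma}[Laplace identity]\label{lem:laplace}
The measure $\omega_1$ satisfies \eqref{eq:transform} for $\alpha=1$.
\end{lemma}

\begin{proof}
Take the lower sign in \eqref{eq:lines}, replace $t$ by $-t$, and integrate
against $e^y\,dy$. Since $\int_\R(v-y)_+\,e^y\,dy=e^v$, Tonelli's theorem and the
substitution $x=y-t\ell$ give
\[
\tr e^{C+tL}=\sum_ie^{N_i+tl_i}+\int_J\int_Ee^{x+t\ell}\,h(x,\ell)\,dx\,d\ell
=\int e^{t\ell}\,d\omega_1(\ell).\qedhere
\]
\end{proof}

This calculation is valid for every Hermitian $C$, so it completes a proof of
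Stahl's theorem.

\begin{lemma}[Stop-loss and Stieltjes identities]\label{lem:power}
For $\alpha\in[\frac12,\infty]\setminus\{1\}$, the measure $\omega_\alpha$
satisfies \eqref{eq:transform}.
\end{lemma}

\begin{proof}
At $\alpha=\frac12$ we have $C=\sigma$, $w=0$ and
$T(c)=\tr\sigma(c-L)^{-1}=\sum_iN_i/(c-l_i)$, as required. Assume from now on
that $\alpha>\frac12$, and let $c\in D$.

By Sylvester's law,
$n_+\bigl(t(L-c)-\eps C\bigr)=n_+\bigl(\eps(tY_c-1)\bigr)$. Each eigenvalue $y$
of $Y_c$ satisfies
$y_+^r=|r|\int_0^\infty t^{-r-1}\mathbf 1_{\{\eps(ty-1)>0\}}\,dt$; recall that
$y>0$ when $\eps=-1$. Summing over the eigenvalues,
\[
T(c)=|r|\int_0^\infty t^{-r-1}\,n_+\bigl(t(L-c)-\eps C\bigr)\,dt .
\]
Now integrate in $c$. Since $\int_0^\infty n_+(M-s)\,ds=\tr M_+$ for Hermitian
$M$,
\begin{equation}\label{eq:tail}
\int_c^\infty T(s)\,ds=|r|\int_0^\infty t^{-r-2}\,\tr\bigl(t(L-c)-\eps C\bigr)_+\,dt .
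\end{equation}
We used only that $Y_c=\eps\,C^{-1/2}(L-c)C^{-1/2}$ with $C>0$. So
\eqref{eq:tail} also holds with $C^\circ$ in place of $C$ and
\[
T^\circ(c)=\sum_iN_i^{-r}\bigl(\eps(l_i-c)\bigr)_+^{\,r}
\]
in place of $T$. Both $T$ and $T^\circ$ are continuous on $D$ and integrable at
$+\infty$: they vanish for $c\ge l_n$ if $\alpha>1$, and they are $O(c^r)$ with
$r<-1$ if $\alpha<1$.

Subtract the two versions of \eqref{eq:tail}, and apply \eqref{eq:lines} with the
sign $\eps$:
\begin{align*}
\int_c^\infty(T-T^\circ)(s)\,ds
&=|r|\int_J\int_0^\infty t^{-r-2}\,h\bigl(\eps t(\ell-c),\ell\bigr)\,dt\,d\ell\\
&=|r|\int_J\bigl(\eps(\ell-c)\bigr)_+^{\,r+1}\int_Ex^{-r-2}\,h(x,\ell)\,dx\,d\ell .
\end{align*}
Here $x=\eps t(\ell-c)$, and points with $\eps(\ell-c)\le0$ contribute nothing
because $E\subset(0,\infty)$. As $h$ is integrable, we may differentiate in $c$
under the integral. Since $\eps|r|(r+1)x^{-r-2}=f''(x)$, this gives
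\[
T(c)=T^\circ(c)+\int_J\bigl(\eps(\ell-c)\bigr)_+^{\,r}\,w(\ell)\,d\ell
=\int\bigl(\eps(\ell-c)\bigr)_+^{\,r}\,d\omega_\alpha(\ell).\qedhere
\]
\end{proof}

\subsection{Proof of the classicalization theorem}

\emph{Step 1 (the value).}
By Lemmas~\ref{lem:laplace} and~\ref{lem:power}, the positive measure
$\omega_\alpha$ satisfies \eqref{eq:transform}. Lemma~\ref{lem:unique} and
Proposition~\ref{prop:dual} give (i).

\smallskip\noindent
\emph{Step 2 (the two parts).}
The atoms and the density are displayed in \eqref{eq:omega}, and
Proposition~\ref{prop:density} below rewrites the density. By (i), the absolutely
continuous part has mass
\[
1-\sum_if(N_i)=\sum_i\Bigl(\langle i|f(C)|i\rangle-f\bigl(\langle i|C|i\rangle\bigr)\Bigr).
\]
Each term is nonnegative by Jensen's inequality. At $\alpha=\frac12$ all terms
vanish, as $f$ is linear. Otherwise $f$ is strictly convex, and they all vanish
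exactly when every $|i\rangle$ is an eigenvector of $C$. This means $C=C^\circ$,
that is, $[L,\sigma]=0$. When the terms vanish we have
$f(N_i)=\langle i|\sigma|i\rangle$ for all $i$, so $\omega_\alpha=\nu_L$.\qed

\subsection{The density in Hein\"avaara's coordinates}

It remains to match $w$ with the expressions in \cite[\S4]{RB}. They involve
Hein\"avaara's density, of which we need only the definition:
\[
\mathfrak h_{A,B}(a,b)=\cI\Bigl(\Bigl(1-\frac{aA+bB}{a^2+b^2}\Bigr)(bA-aB)^{-1}\Bigr).
\]

\begin{proposition}[Explicit density]\label{prop:density}
Let $\ell\in J\setminus\spec L$. For $\alpha\ne1$ put
$A=\sigma^\beta L\sigma^\beta$ and $B=\sigma^{2\beta}$. For $\alpha<1$ fix any
$c_0>l_n$ and put $p=-r$, $A_0=c_0B-A$ and $\ell'=1/(c_0-\ell)$. Then
\[
w(\ell)=
\begin{cases}
\displaystyle r(r+1)\int_0^\infty b^{r+1}\,\mathfrak h_{A,B}(\ell b,b)\,db,
 &1<\alpha\le\infty,\\[3mm]
\displaystyle\int_\R e^a\,\cI\bigl((a-\log\sigma)(L-\ell)^{-1}\bigr)\,da,
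 &\alpha=1,\\[3mm]
\displaystyle p(p-1)\,(\ell')^{2-p}\int_0^\infty a^{1-p}\,\mathfrak h_{A_0,B}(a,\ell'a)\,da,
 &\frac12\le\alpha<1.
\end{cases}
\]
\end{proposition}

\begin{proof}
The middle line is \eqref{eq:omega}. For $b>0$ and any pair $A,B$,
\[
\frac{aA+bB}{a^2+b^2}=\frac Bb+\frac{a}{b(a^2+b^2)}\,(bA-aB),
\]
so $\mathfrak h_{A,B}(a,b)=\cI\bigl((1-B/b)(bA-aB)^{-1}\bigr)$. For our matrices,
$1-B/b=\sigma^\beta(C-1/b)\sigma^\beta$ and
\[
bA-\ell bB=-\bigl(bA_0-(b/\ell')B\bigr)=b\,\sigma^\beta(L-\ell)\sigma^\beta .
\]
Invariance under similarity gives
$\mathfrak h_{A,B}(\ell b,b)=\mathfrak h_{A_0,B}(b/\ell',b)=b^{-1}h(1/b,\ell)$.
Hence the first line, and the last line after the substitution $a=b/\ell'$, both
equal $r(r+1)\int_0^\infty b^r\,h(1/b,\ell)\,db$. With $x=1/b$ this is $w(\ell)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The pinched matrix does three things in the proof. It matches the eigenvalues of
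$L+uK$ to first order, which makes the double integral converge. It commutes with
$L$, so subtracting it does not affect the imaginary parts on the real axis.
Finally, its contribution to each transform is a finite sum, which supplies the
atoms. For this reason no singular part has to be extracted from a limit, and
repeated eigenvalues need no separate treatment. The threshold $\alpha=\frac12$ is
visible in \eqref{eq:omega}: for $0<\alpha<1$, the function
$x^{\alpha/(1-\alpha)}$ is convex exactly when $\alpha\ge\frac12$.

The argument is finite-dimensional, like the theorem it proves. The matrix $W$ in
Proposition~\ref{prop:pinch} involves the reciprocals of the gaps between distinct
eigenvalues of $L$. We make no claim about continuous spectrum, which the
holomorphic method of \cite{PRT} does cover for the trace exponential in a finite
von Neumann algebra.

\appendix
\section{Classical integrals: proofs}\label{sec:app}

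\textbf{Proof of \eqref{eq:int1}.}
The integral converges absolutely. With $t=1/u$ it becomes
\[
\lim_{M\to\infty}\int_{-M}^M\bigl(\log|t-\zeta|-\log|t|\bigr)\,dt .
\]
For real $a$ and $M>|a|$ we have
$\int_{-M}^M\log|t-a|\,dt=(M+a)\log(M+a)+(M-a)\log(M-a)-2M$, which differs from
its value at $a=0$ by $O(1/M)$. So we may replace $\log|t|$ by
$\log|t-\re\zeta|$. The limit is then
$\frac12\int_\R\log\bigl(1+(\im\zeta)^2/t^2\bigr)\,dt$, and an integration by
parts gives $\pi|\im\zeta|$.\qed

\medskip\noindent
\textbf{Proof of \eqref{eq:int2}.}
Write $\ell=R\tan\theta$ and $\lambda=R\tan\varphi$ with
$\theta,\varphi\in(-\frac\pi2,\frac\pi2)$. Then $k_R(\ell)\,d\ell=d\theta/\pi$ and
$|\lambda-\ell|=|\lambda-iR|\,|\sin(\theta-\varphi)|/|\cos\theta|$. The functions
$\log|\sin(\theta-\varphi)|$ and $\log|\cos\theta|$ are $\pi$-periodic, locally
integrable and translates of each other, so their integrals cancel.\qed

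\end{document}
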